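\documentclass[british]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{babel}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\IN}{\mathbb{N}}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\IE}{\mathbb{E}}

\title{A Short Proof of Exact Community Recovery\\ in a Block Spin Ising Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ballesteros, Mena, P\'erez, and Toth showed that the $M$ groups of a block spin Ising model can be recovered from independent observations, at high and at non-critical low temperature. We give a short, self-contained proof, with smaller error probabilities. Voters are clustered by comparing rows of the empirical correlation matrix, so the correlations need only be kept apart and not computed. At high temperature, two elementary inequalities then replace all asymptotic analysis. At low temperature, one application of dominated convergence suffices. We also correct a normalisation in the low temperature statement and show that the correction is necessary.
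\end{abstract}

\section{Introduction and Results}

Berthet, Rigollet, and Srivastava \cite{BRS} posed the problem of recovering the groups of a block spin Ising model from independent observations. They solved it for two symmetric groups away from the critical line, and L\"owe and Schubert \cite{LS} treated the critical line. Ballesteros, Mena, P\'erez, and Toth \cite{BMPT} passed to any number of groups, of any sizes, with any positive definite coupling matrix. Their main result has a high temperature part and a low temperature part \cite[Theorems 1.12 and 1.13]{BMPT}. We reprove both.

The algorithm of \cite{BMPT} matches empirical correlations with their predicted values and removes the groups level by level. Its analysis rests on two Laplace expansions with explicit remainders, an estimate from the proof of Sanov's theorem, and an induction over the levels. We compare voters with each other instead. Two members of one group have the same correlation with every third voter, so it is enough to show that members of different groups do not. The induction becomes a triangle inequality. The high temperature expansion is replaced by the observation that the random fields acting on the groups contain independent Gaussian noise, which prevents any two of them from agreeing too closely. At low temperature we need a limit, but no rate of convergence.

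The idea of comparing rows is due to Bunea, Giraud, Luo, Royer, and Verzelen \cite{BGLRV}. Our distance $d_\infty$ is the empirical form of their covariance difference, and the first inequality in \eqref{eq:gap} below corresponds to one in their (1.8). They note that the Ising blockmodel fits their framework. Their guarantees are expressed through the separation between the groups, which is the quantity that has to be estimated here. Lee, Deng, and Ning \cite{LDN} combine covariance differences with hierarchical clustering. Our remaining tools are classical, and each is credited and proved where it is used.

\subsection{The Block Spin Ising Model}

Write $\IN_N:=\{1,\ldots,N\}$. Fix $M\geq2$, positive proportions $\alpha_1,\ldots,\alpha_M$ with sum $1$, and a symmetric positive definite matrix $J\in\IR^{M\times M}$. Throughout, $N$ is such that each $N_l:=\alpha_lN$ is an integer and $N_l\geq2$. An unknown map $\iota:\IN_N\to\IN_M$ places $N_l$ voters in group $l$. For a voting configuration $x\in\{-1,1\}^N$, let $S(x)\in\IR^M$ have the coordinates $S_l(x):=\sum_{i:\iota(i)=l}x_i$. The votes $X=(X_1,\ldots,X_N)$ are distributed according to
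\begin{equation}\label{eq:model}
\IP(X=x)\propto\exp\Big(\frac1{2N}\langle BS(x),S(x)\rangle\Big),\qquad B_{l,m}:=\frac{J_{l,m}}{\sqrt{\alpha_l\alpha_m}}.
\end{equation}
The matrix $B$ is positive definite. We observe $n$ independent copies $x^{(1)},\ldots,x^{(n)}$ of $X$ and must find the partition of $\IN_N$ into groups. Constants may depend on $J$ and the $\alpha_l$, but never on $N$, $n$, or $\iota$.

\subsection{Results}

The model is at \emph{high temperature} if $I-J$ is positive definite, and at \emph{low temperature} if $I-J$ is not positive semi-definite. By symmetry, $\IE(X_iX_j)$ for $i\neq j$ depends only on the groups $l=\iota(i)$ and $m=\iota(j)$. We denote it by $C_{l,m}$ and define the \emph{gap}
\[
g_N:=\min_{l\neq m}\big(\max\{C_{l,l},C_{m,m}\}-C_{l,m}\big).
\]

\begin{thm}\label{thm:bounds}
\textup{(a)} At any temperature, there is a $c>0$ such that $g_N\geq c/N$ for all $N$.

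\textup{(b)} At high temperature, there is an $L>0$ such that $|C_{l,m}|\leq L/N$ for all $N$, $l$, and $m$.
\end{thm}

The low temperature statements involve the function
\[
\Phi(h):=\frac12\langle B^{-1}h,h\rangle-\sum_{l=1}^M\alpha_l\ln\cosh h_l,\qquad h\in\IR^M,
\]
which grows quadratically at infinity. The model is \emph{non-critical} if the Hessian of $\Phi$ is positive definite at each global minimum. The minima then form a compact set of isolated points, so they can be listed as $w^{(1)},\ldots,w^{(K)}$. Let $H_k$ be the Hessian at $w^{(k)}$, and set
\begin{equation}\label{eq:Z}
\pi_k:=\frac{(\det H_k)^{-1/2}}{\sum_{k'}(\det H_{k'})^{-1/2}},\qquad
\vec Z_l:=\big(\sqrt{\pi_k}\,\tanh w^{(k)}_l\big)_{k\in\IN_K}\in\IR^K.
\end{equation}

\begin{thm}\label{thm:limit}
If the model is non-critical, then $C_{l,m}\to\langle\vec Z_l,\vec Z_m\rangle$ as $N\to\infty$, for all $l$ and $m$.
\end{thm}

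The reconstruction procedure is single linkage clustering of rows. It runs in polynomial time and uses $M$, but neither $J$ nor the group sizes.

\begin{defn}
Let $p\in\{1,\infty\}$. Compute
\[
\bar y_{i,k}:=\frac1n\sum_{t=1}^nx^{(t)}_ix^{(t)}_k,\qquad
d_p(i,j):=\big\|(\bar y_{i,k}-\bar y_{j,k})_{k\neq i,j}\big\|_p.
\]
Starting from the empty graph on $\IN_N$, insert the edges $\{i,j\}$ in increasing order of $d_p(i,j)$, breaking ties arbitrarily, until $M$ connected components remain. Output these components. We write $q_p$ for the probability that they are not the groups.
\end{defn}

We can now state the two main theorems.

\begin{thm}[Recovery at High Temperature]\label{thm:high}
At high temperature, there is a $\kappa>0$ such that $q_1\leq4^Ne^{-\kappa n/N}$ for all $N$ and $n$. Consequently, for every $\delta>0$ there is an $N_{\mathrm{high}}$ such that
\[
q_1\leq N^2(n+1)^2e^{-\frac18\left(\frac{\delta}{8N}\right)^2n},\qquad N\geq N_{\mathrm{high}},\ n\in\IN.
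\]
\end{thm}

\begin{thm}[Recovery at Low Temperature]\label{thm:low}
Let the model be at low temperature and non-critical. Suppose that for all $l\neq m$ there is a $k$ with $w_l^{(k)}\neq w_m^{(k)}$, that is, $\vec Z_l\neq\vec Z_m$. Set $\gamma:=\min_{l\neq m}\gamma_{l,m}>0$, where
\[
\gamma_{l,m}:=\begin{cases}
\big|\|\vec Z_l\|^2-\|\vec Z_m\|^2\big| & \text{if }\|\vec Z_l\|\neq\|\vec Z_m\|,\\[2pt]
\|\vec Z_l\|^2-\langle\vec Z_l,\vec Z_m\rangle=\frac12\|\vec Z_l-\vec Z_m\|^2 & \text{otherwise.}
\end{cases}
\]
Then there is an $N_{\mathrm{low}}$ such that
\[
q_\infty\leq2N^2e^{-\gamma^2n/256}\leq N^2(n+1)^2e^{-\frac18\left(\frac\gamma8\right)^2n},\qquad N\geq N_{\mathrm{low}},\ n\in\IN.
\]
\end{thm}

\begin{rem}
Theorem 1.12 of \cite{BMPT} is the second bound of Theorem \ref{thm:high} for one particular $\delta$. The first bound lowers the sufficient number of observations from order $N^2\ln N$ to order $N^2$. We do not claim that this is optimal: for two symmetric groups, order $N\ln N$ is attained in \cite{BRS}.
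\end{rem}

\begin{rem}\label{rem:norm}
Theorem \ref{thm:low} is Theorem 1.13 of \cite{BMPT}, with the constant $\gamma$ of their Definition 2.19, after one correction. That article uses the function $F(x)=\Phi\big((x_l/\sqrt{\alpha_l})_l\big)$, whose minima are $z^{(k)}_l=\sqrt{\alpha_l}\,w^{(k)}_l$ and whose Hessians give the same weights $\pi_k$. Its hypothesis and its definition of $\vec Z_l$ are printed with $z_l^{(k)}$ in place of $z_l^{(k)}/\sqrt{\alpha_l}$, although the calculation in its Section 3.2 yields the latter. The Appendix shows that the statement is false without this correction. It also shows that our hypothesis covers every non-critical model for which such a bound can hold with any $\gamma>0$.
\end{rem}

After an example, Section \ref{sec:recovery} derives the main theorems from Theorems \ref{thm:bounds} and \ref{thm:limit}, which are proved in Section \ref{sec:proofs}. The example and the Appendix serve only to justify Remark \ref{rem:norm}.

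\subsection{Two Parties with the Same Leaning}\label{sec:example}

Let $M=2$, $\alpha_1\neq\alpha_2$, $u:=(\sqrt{\alpha_1},\sqrt{\alpha_2})^T$, and $J:=I+uu^T$. This model is at low temperature. From $J^{-1}=I-\frac12uu^T$ we obtain
\[
\Phi(h)=\alpha_1\varphi(h_1)+\alpha_2\varphi(h_2)+\tfrac14\alpha_1\alpha_2(h_1-h_2)^2,\qquad\varphi(s):=\tfrac14s^2-\ln\cosh s.
\]
The minima of $\varphi$ are $\pm w$, where $w=2\tanh w>0$, and $\varphi''(w)=(\tanh w)/w-\tanh'w>0$ by strict concavity. So the model is non-critical, and the minima of $\Phi$ are $\pm(w,w)$. The minima $\pm wu$ of $F$ have distinct coordinates, as the printed hypothesis in \cite{BMPT} requires, and yet $\vec Z_1=\vec Z_2$.

\section{Exact Recovery of the Groups}\label{sec:recovery}

\subsection{Deviations of the Rows}

We use the following simple case of Bernstein's inequality.

\begin{lem}\label{lem:tail}
Let $\bar W$ be the average of $n$ independent copies of a random variable $W$ with $|W|\leq v$ and $\IE W^2\leq v$. Then $\IP(\bar W-\IE W\geq\varepsilon)\leq e^{-n\varepsilon^2/(4v)}$ for $0<\varepsilon\leq1$.
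\end{lem}

\begin{proof}
Put $\lambda:=\varepsilon/(2v)$. Since $e^s\leq1+s+s^2$ for $|s|\leq1$, we have $\IE e^{\lambda W}\leq e^{\lambda\IE W+\lambda^2v}$. Markov's inequality now bounds the probability by $e^{n(\lambda^2v-\lambda\varepsilon)}=e^{-n\varepsilon^2/(4v)}$.
\end{proof}

For $y\in\IR^N$ we have $\|y\|_p=\max_{a\in\mathcal A_p}\langle a,y\rangle$, where $\mathcal A_1:=\{-1,1\}^N$ and $\mathcal A_\infty$ consists of the $2N$ signed coordinate vectors. Set $s_1:=\min_lN_l-1$ and $s_\infty:=1$.

\begin{prop}\label{prop:recovery}
Let $0<\varepsilon\leq1$ and $4\varepsilon\leq s_pg_N$. If $|\langle a,X\rangle|\leq v$ and $\IE\langle a,X\rangle^2\leq v$ for all $a\in\mathcal A_p$, then
\[
q_p\leq N|\mathcal A_p|\,e^{-n\varepsilon^2/(4v)}.
\]
\end{prop}

\begin{proof}
Define $d_p^*$ like $d_p$, with $\IE(X_iX_k)$ in place of $\bar y_{i,k}$. If $i$ and $j$ share a group, then $d^*_p(i,j)=0$. Otherwise call their groups $l$ and $m$, with $C_{l,l}\geq C_{m,m}$. Each of the $N_l-1$ voters $k\neq i,j$ in group $l$ contributes a coordinate of modulus $C_{l,l}-C_{l,m}\geq g_N$, so $d_p^*(i,j)\geq s_pg_N\geq4\varepsilon$.

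Apply Lemma \ref{lem:tail} to $W=X_i\langle a,X\rangle$ for every $i\in\IN_N$ and $a\in\mathcal A_p$. Outside an event of probability at most $N|\mathcal A_p|e^{-n\varepsilon^2/(4v)}$,
\[
\big\|\big(\bar y_{i,k}-\IE(X_iX_k)\big)_{k\in\IN_N}\big\|_p<\varepsilon\quad\text{for all }i.
\]
The triangle inequality then gives $|d_p-d_p^*|<2\varepsilon$. Thus $d_p<2\varepsilon$ within groups and $d_p>2\varepsilon$ between groups. All edges within groups come first in the ordering, so the procedure outputs the groups.
\end{proof}

\subsection{High Temperature Recovery}

\begin{proof}[Proof of Theorem \ref{thm:high}]
As $N_l-1\geq\alpha_lN/2$, Theorem \ref{thm:bounds}(a) allows the choice $\varepsilon:=\min\{1,\frac c8\min_l\alpha_l\}$. For $a\in\mathcal A_1$ we have $|\langle a,X\rangle|\leq N$, and Theorem \ref{thm:bounds}(b) gives
\[
\IE\langle a,X\rangle^2\leq N+N^2\max_{l,m}|C_{l,m}|\leq(1+L)N=:v.
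\]
Proposition \ref{prop:recovery} yields $q_1\leq N2^Ne^{-\kappa n/N}\leq4^Ne^{-\kappa n/N}$ with $\kappa:=\varepsilon^2/(4+4L)$.

Given $\delta>0$, put $r:=\delta^2/(512\kappa)$ and let $N\geq2^r$. Since $q_1\leq1$ and $r/N\leq1$,
\[
q_1\leq q_1^{r/N}\leq4^re^{-r\kappa n/N^2}\leq N^2e^{-\frac18\left(\frac\delta{8N}\right)^2n}.\qedhere
\]
\end{proof}

\subsection{Low Temperature Recovery}

\begin{proof}[Proof of Theorem \ref{thm:low}]
Let $l\neq m$. By Theorem \ref{thm:limit},
\[
\max\{C_{l,l},C_{m,m}\}-C_{l,m}\longrightarrow\tfrac12\big|\|\vec Z_l\|^2-\|\vec Z_m\|^2\big|+\tfrac12\|\vec Z_l-\vec Z_m\|^2.
\]
This limit strictly exceeds $\gamma_{l,m}/2$ in both cases of the definition of $\gamma_{l,m}$. Hence $g_N\geq\gamma/2$ for all large $N$. Apply Proposition \ref{prop:recovery} with $p=\infty$, $v=1$, and $\varepsilon=\gamma/8\leq1/4$.
\end{proof}

\begin{rem}
Taking $p=\infty$, $v=1$, and $\varepsilon=c/(4N)$ instead gives $q_\infty\leq2N^2e^{-c^2n/(64N^2)}$ from Theorem \ref{thm:bounds}(a) alone. So order $N^2\ln N$ observations suffice for every positive definite $J$, including the critical cases excluded in \cite{BMPT}.
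\end{rem}

\section{Proofs of Theorems \ref{thm:bounds} and \ref{thm:limit}}\label{sec:proofs}

Like \cite{BMPT}, we start from the Hubbard--Stratonovich transformation, but we keep it in the form of a coupling, as Ellis and Newman \cite{EN} do. Let $G$ be a centred Gaussian vector with covariance matrix $B$, independent of $X$, and define
\begin{equation}\label{eq:field}
h:=\frac{BS(X)}N+\frac G{\sqrt N},\qquad T_l:=\tanh h_l.
\end{equation}
Multiply \eqref{eq:model} by the Gaussian density of $h$ given $X=x$. The terms quadratic in $S(x)$ cancel, and the joint density of $(X,h)$ is proportional to
\[
e^{-\frac N2\langle B^{-1}h,h\rangle}\prod_{i=1}^Ne^{h_{\iota(i)}x_i}.
\]
Summing over $x$ shows that $h$ has a density proportional to $e^{-N\Phi}$. The product form shows that, given $h$, the votes $X_i$ are independent with means $T_{\iota(i)}$. In particular,
\begin{equation}\label{eq:gram}
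C_{l,m}=\IE(T_lT_m),\qquad l,m\in\IN_M.
\end{equation}

\subsection{Proof of Theorem \ref{thm:bounds}}

(a) Let $l\neq m$. By \eqref{eq:field}, every coordinate of $h$ has modulus at most $b+\|G\|$, where $b$ is the largest modulus of an entry of $B$. The mean value theorem gives
\[
(T_l-T_m)^2\geq\psi(G)\,(h_l-h_m)^2,\qquad\psi(G):=\cosh^{-4}(b+\|G\|).
\]
Write $h_l-h_m=U+(G_l-G_m)/\sqrt N$, where $U$ is a function of $X$, and expand the square. The cross term changes sign under $G\mapsto-G$, so its expectation vanishes. Discarding the term with $U^2$ and using \eqref{eq:gram}, we get
\begin{equation}\label{eq:gap}
\max\{C_{l,l},C_{m,m}\}-C_{l,m}\geq\frac12\IE(T_l-T_m)^2\geq\frac1{2N}\IE\big[\psi(G)(G_l-G_m)^2\big].
\end{equation}
The last expectation does not depend on $N$, and it is positive because $B$ is positive definite.

(b) Let $D:=\operatorname{diag}(\alpha_1,\ldots,\alpha_M)$. At high temperature, $B^{-1}-D=D^{1/2}(J^{-1}-I)D^{1/2}$ has smallest eigenvalue $\mu>0$. Since $s\tanh s\leq s^2$, it follows that $\langle h,\nabla\Phi(h)\rangle\geq\mu\|h\|^2$. Integration by parts against the rapidly decaying density of $h$ gives the equipartition identity $\IE\langle h,\nabla\Phi(h)\rangle=M/N$. Therefore, by \eqref{eq:gram},
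\[
|C_{l,m}|\leq\IE\|h\|^2\leq\frac M{\mu N}.
\]
This proves the theorem.\qed

\subsection{Proof of Theorem \ref{thm:limit}}

By \eqref{eq:gram}, it suffices to prove that
\begin{equation}\label{eq:weak}
\IE f(h)\longrightarrow\sum_{k=1}^K\pi_kf(w^{(k)})
\end{equation}
for every bounded continuous $f$. This is the qualitative form of Laplace's method (cf.\ Hwang \cite{Hw}), and it can be seen as follows.

Put $\Psi:=\Phi-\min\Phi$. The ratio $\Psi(h)/\min_k\|h-w^{(k)}\|^2$ is continuous and positive away from the minima. It stays away from $0$ near each minimum, by non-criticality, and near infinity, by quadratic growth. Hence it has a lower bound $\beta>0$.

Partition $\IR^M$ into cells $V_1,\ldots,V_K$ according to the nearest $w^{(k)}$, resolving ties by the smallest index. Each $w^{(k)}$ is an interior point of $V_k$. Rescaling around it,
\[
N^{M/2}\int_{V_k}fe^{-N\Psi}\,\mathrm dh
=\int_{\IR^M}\big(\mathbf 1_{V_k}fe^{-N\Psi}\big)\Big(w^{(k)}+\frac y{\sqrt N}\Big)\,\mathrm dy.
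\]
The integrand on the right is dominated by $\|f\|_\infty e^{-\beta\|y\|^2}$ and tends pointwise to $f(w^{(k)})e^{-\langle H_ky,y\rangle/2}$. So the integral tends to $(2\pi)^{M/2}(\det H_k)^{-1/2}f(w^{(k)})$. Summing over $k$ and dividing by the same sum for $f=1$ gives \eqref{eq:weak}.\qed

\appendix
\section{Appendix}

We verify the claims of Remark \ref{rem:norm} by Le Cam's two-point method. A \emph{procedure} here is any map from samples to partitions. It may depend on $J$ and the group sizes.

\begin{prop}\label{prop:lower}
Let the model be non-critical, let $l\neq m$, and put
\[
\theta:=\sum_{k=1}^K\pi_k\big|\tanh w_l^{(k)}-\tanh w_m^{(k)}\big|.
\]
Suppose that $\gamma'>0$ satisfies $e^{-\frac18(\gamma'/8)^2}<1-\theta$. Then, for all large $N$, no procedure has failure probability at most $N^2(n+1)^2e^{-\frac18(\gamma'/8)^2n}$ for every $\iota$ and $n$.
\end{prop}

\begin{proof}
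Obtain $\iota'$ from $\iota$ by exchanging a member of group $l$ with a member of group $m$. The two partitions differ because $N_l\geq2$, but the law of $h$ is the same for both. Draw $h$ and, independently, uniform random variables $U_1,\ldots,U_N$ on $[-1,1]$. The votes $\operatorname{sign}(T_{\iota(i)}-U_i)$ and $\operatorname{sign}(T_{\iota'(i)}-U_i)$ form observations of the two models. They can differ only at the two exchanged voters, and they do so with probability at most $\theta_N:=\IE|T_l-T_m|$. By \eqref{eq:weak}, $\theta_N\to\theta<1$.

For large $N$, the two samples of size $n$ thus coincide with probability at least $(1-\theta_N)^n$. Every procedure therefore fails for $\iota$ or for $\iota'$ with probability at least $\frac12(1-\theta_N)^n$. Fix any $N$ with $1-\theta_N>e^{-\frac18(\gamma'/8)^2}$ and let $n\to\infty$.
\end{proof}

If $\vec Z_l=\vec Z_m$ for some $l\neq m$, then $\theta=0$ and the bound fails for every $\gamma'>0$. So the hypothesis of Theorem \ref{thm:low} is necessary, and the model of Section \ref{sec:example} is a counterexample to the statement with the uncorrected hypothesis.

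The constant has to be corrected as well. Increase $J_{1,1}$ slightly in that model. Since $\Phi$ is even, the implicit function theorem shows that its minima remain a non-degenerate pair $\pm w'$ close to $\pm(w,w)$. They solve $h_l=\sum_mB_{l,m}\alpha_m\tanh h_m$, and $\sum_mB_{l,m}\alpha_m$ now depends on $l$, so $w_1'\neq w_2'$. Both versions of the hypothesis therefore hold. As the perturbation shrinks, $\theta$ tends to $0$, while the uncorrected constant tends to $|\tanh^2(\sqrt{\alpha_1}\,w)-\tanh^2(\sqrt{\alpha_2}\,w)|>0$. Proposition \ref{prop:lower} rules out the bound with that constant.

\end{document}
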